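# What collective traps reveal: boundary rigidity for unconstrained smooth strictly convex multiobjective problems

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we ask how much of the objectives of a group can be recovered from its collective traps, that is, from its sets of $\epsilon$-quasi-weakly Pareto solutions for all $\epsilon\in\mathbb R^m_+$. We consider unconstrained problems with $m$ objectives on a complete connected Riemannian manifold of dimension $n$. Let $F$ be continuously differentiable, strictly convex and bounded below. We prove that every continuously differentiable convex $G$ with the same traps has the same derivative as $F$ outside the interior of the Pareto set. No value of the objectives is prescribed anywhere. In particular, $G-F$ is constant if $m\le n$, and this bound is sharp. On a Hadamard manifold with $n\ge2$, if each component of $F$ has a minimizer, then $F$ and $G$ have the same traps exactly when $G-F$ is constant outside the Pareto set. The main step is a rigidity theorem at the boundary of the Pareto set, proved with the Brouwer degree and the Brunn–Minkowski inequality. As an application, in the Hadamard setting above the traps determine all nonterminating runs of the inexact multiobjective proximal point algorithm.

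**Keywords** Multiobjective optimization · Riemannian manifold · Approximate solution · Trap · Determination by slopes · Brunn–Minkowski inequality

**Mathematics Subject Classification** 90C29 · 49N45 · 52A40

## 1 Introduction

In this paper, we study an inverse problem for approximate Pareto solutions on Riemannian manifolds.

Bento et al. (2022) carried the $\epsilon$-quasi-weakly Pareto solutions of Loridan (1984) over to manifolds and built an inexact proximal point method on them. They interpret such a solution as a collective trap: a position from which no move gives every member $i$ of a group an advantage greater than $\epsilon_i$ times the distance travelled. An observer can see where a group stays at given resistances $\epsilon$, but cannot see its members' objectives. It is natural to ask exactly what the traps reveal about the objectives.

For one objective, knowing all the traps amounts to knowing the global slope. Boulmezaoud et al. (2018) proved that a $C^2$ convex function which is bounded below on a Hilbert space is determined, up to a constant, by the norm of its gradient. Pérez-Aros et al. (2021) removed the smoothness assumption, and Thibault and Zagrodny (2023) treated Banach spaces and the global slope in complete metric spaces. For local slopes of nonconvex functions with prescribed critical values, see Daniilidis and Salas (2022) and Daniilidis, Le and Salas (2024). For stability see Daniilidis and Drusvyatskiy (2023), and for functions that are not bounded below see Daniilidis et al. (2025).

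These results concern a single function whose slope is known on the whole space. For a group, a weakly Pareto point is a trap for every $\epsilon$, so the data give no individual slope there. Moreover, the Pareto set can have interior points. This is a real obstacle, because the slope outside a disc does not determine a smooth strongly convex function, even outside that disc (see Example 1). The scalar theory therefore cannot be applied member by member.

We show that the interaction between the members supplies the missing boundary information. Consider unconstrained $C^1$ convex maps $F$ and $G$ with the same traps, where $F$ is strictly convex with Pareto set $P$. Theorem 1 states that $DF=DG$ on the boundary of $\operatorname{int}P$, and it uses only the traps near the point considered. When $F$ is bounded below, Theorem 2 extends this equality to the whole complement of $\operatorname{int}P$. Neither result needs a curvature assumption. On Hadamard manifolds of dimension at least two, when each component of $F$ has a minimizer, Theorem 3 describes all $C^1$ convex maps with the same traps as $F$. Examples show that determination outside $P$ can fail without strict convexity, without differentiability, or in the presence of a constraint.

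The paper proceeds as follows. Section 2 collects the classical tools that we use. Section 3 identifies the information carried by the traps at one point. Section 4 contains the main results. Section 5 applies them to the proximal algorithm, and Section 6 lists some remaining questions.

## 2 Preliminaries

Throughout, $M$ is a complete connected Riemannian manifold of dimension $n\geq 1$ with distance $d$. We write $\mathbb B_x$ for the closed unit ball of $T_xM$, $\nabla$ for the Riemannian gradient, and $\partial$ for the topological boundary. A *normal ball* is an open geodesic ball whose radius is smaller than the injectivity radius at its center. For vectors, $a\preceq b$ and $a\prec b$ denote componentwise weak and strict inequality, and $\Delta$ is the unit simplex of the appropriate dimension.

A function is (strictly) convex if it is (strictly) convex along every nonconstant geodesic. A map $F=(f_1,\dots,f_m)$ is convex, strictly convex or bounded below if all its components are. We put $f_\xi:=\sum_i\xi_if_i$, and likewise $g_\xi$ for a map $G$. If $f$ is convex and differentiable at $x$, then

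$$f(\exp_xv)\ge f(x)+\langle\nabla f(x),v\rangle,\qquad f(y)\ge f(x)-\|\nabla f(x)\|\,d(x,y). \tag{2.1}$$

The four propositions below are classical.

**Proposition 1** *Let $u:M\to\mathbb R$ be convex and $C^1$. The problem $\dot\gamma=-\nabla u(\gamma)$, $\gamma(0)=x$, has a unique solution $t\mapsto\Phi_t(x)$ on $[0,\infty)$, and every $\Phi_t$ is $1$-Lipschitz.*

*Proof* Local solutions exist by Peano's theorem. Suppose that two solutions are joined at some time by a unit speed minimal geodesic $c:[0,\ell]\to M$. By the first variation formula, the upper right derivative of their distance is at most $(u\circ c)'(0)-(u\circ c)'(\ell)\le0$. So the distance is nonincreasing. Applied to $\gamma$ and $\gamma(\cdot+h)$, this shows that the speed is nonincreasing, and completeness gives global existence. □

In the next statement, $\dim$ is the topological dimension of a separable metric space, with $\dim\emptyset=-1$; see Hurewicz and Wallman (1941, Chapters III and IV).

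**Proposition 2** *A countable union of compact sets of dimension at most $k$ has dimension at most $k$. A subset of $\mathbb R^n$ has dimension at most $n$, with equality if it has an interior point. A subset of dimension at most $n-2$ cannot disconnect $\mathbb R^n$.*

Let $O$ be an open subset of a normal ball and let $H:M\to\mathbb R^n$ be $C^1$. For $y\notin H(\partial O)$, let $\deg(H,O,y)$ be the Brouwer degree, computed in normal coordinates. For the following facts see Deimling (1985, Chapter 1) and Federer (1969, Section 3.2).

**Proposition 3**

(i) *Almost every $y$ is a regular value of $H|_O$. For a regular value $y\notin H(\partial O)$, the degree is the sum of the signs of $\det DH$ over the finite set $O\cap H^{-1}(y)$.*

(ii) *If $H_t$ and $y_t$ depend continuously on $t\in[0,1]$ and $y_t\notin H_t(\partial O)$ for all $t$, then $\deg(H_t,O,y_t)$ is constant.*

(iii) *For every Borel function $\varphi\ge0$,*

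$$\int_O\varphi(H)\sqrt{\det(DH\,DH^*)}\,d\mathrm{vol}=\int_{\mathbb R^n}\varphi(y)\,\#\big(O\cap H^{-1}(y)\big)\,dy.$$

We write $|B|$ for Lebesgue measure. The last tool is a case of the Brunn–Minkowski inequality; see Schneider (2014, Section 7.1).

**Proposition 4** *If $B_0,B_1\subset\mathbb R^{n+1}$ are nonempty bounded convex sets with $|B_0|=|B_1|$, then $|\tfrac12(B_0+B_1)|\ge|B_0|$.*

## 3 Collective traps and Gram matrices

In this section, we find what the traps say at a single point.

**Definition 1** (Loridan, 1984; Bento et al., 2022) Let $F:M\to\mathbb R^m$, $\Omega\subset M$ and $\epsilon\in\mathbb R^m_+$. The set $S^\omega_{\epsilon q}(F,\Omega)$ consists of the points $x\in\Omega$ for which no $y\in\Omega$ satisfies

$$F(y)+d(x,y)\,\epsilon\prec F(x).$$

We abbreviate $T_\epsilon(F):=S^\omega_{\epsilon q}(F,M)$ and call its elements *traps*. The weak Pareto set $P(F):=T_0(F)$ is contained in every $T_\epsilon(F)$, and it is closed when $F$ is continuous. For strictly convex $F$ it coincides with the Pareto set.

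**Definition 2** Two maps $F,G:M\to\mathbb R^m$ *have the same traps on* $W\subset M$ if $T_\epsilon(F)\cap W=T_\epsilon(G)\cap W$ for every $\epsilon\in\mathbb R^m_+$. When $W=M$ we simply say that they have the same traps.

The following criterion is a primal form, for differentiable convex maps, of the optimality conditions of Chuong and Kim (2016) and Bento et al. (2022, Theorem 2).

**Proposition 5** *Let $F$ be convex and differentiable at $x$. Then $x\notin T_\epsilon(F)$ if and only if $DF(x)v\succ\epsilon$ for some $v\in\mathbb B_x$. In particular,*

$$x\in P(F)\iff\nabla f_\xi(x)=0\ \text{ for some }\xi\in\Delta. \tag{3.1}$$

*Proof* Suppose that $F(y)+d(x,y)\epsilon\prec F(x)$. Write $y=\exp_x(-tv)$ with $t=d(x,y)>0$ and $\|v\|=1$. By (2.1), $tDF(x)v\succeq F(x)-F(y)\succ t\epsilon$.

Conversely, let $DF(x)v\succ\epsilon$ with $v\in\mathbb B_x$, and let $y=\exp_x(-tv)$. For small $t>0$ we have $F(x)-F(y)\succ t\epsilon\succeq d(x,y)\epsilon$. Finally, (3.1) follows from Gordan's alternative. □

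We denote the Gram matrix of the gradients by

$$\Gamma_F(x):=DF(x)DF(x)^*=\big(\langle\nabla f_i(x),\nabla f_j(x)\rangle\big)_{i,j}.$$

Thus $\xi^T\Gamma_F(x)\xi=\|\nabla f_\xi(x)\|^2$.

**Proposition 6** *Let $F$ and $G$ be convex and differentiable at $x$. They have the same traps on $\{x\}$ if and only if $x\in P(F)\cap P(G)$ or $\Gamma_F(x)=\Gamma_G(x)$.*

*Proof* The compact convex set $DF(x)\mathbb B_x$ has support function $\xi\mapsto\|\nabla f_\xi(x)\|$, so it is determined by $\Gamma_F(x)$. Together with Proposition 5, this proves sufficiency.

For necessity, we may assume that $x$ lies in neither $P(F)$ nor $P(G)$. Consider the closed convex set $K_F:=DF(x)\mathbb B_x-\mathbb R^m_+$. By Proposition 5, a vector $e\succ0$ belongs to $K_F$ if and only if $x\notin T_{te}(F)$ for all $t\in(0,1)$. Hence $K_F$ and $K_G$ agree in the open positive orthant.

The open set $\Xi:=\{\xi\succ0:\Gamma_F(x)\xi\succ0\}$ is nonempty. Indeed, let $\bar\xi$ minimize $\xi^T\Gamma_F(x)\xi$ on $\Delta$. Optimality and (3.1) give $(\Gamma_F(x)\bar\xi)_i\ge\bar\xi^T\Gamma_F(x)\bar\xi>0$ for every $i$, so all positive vectors near $\bar\xi$ lie in $\Xi$.

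For $\xi\in\Xi$, the vector $e:=\Gamma_F(x)\xi/\|\nabla f_\xi(x)\|\succ0$ maximizes $\langle\xi,\cdot\rangle$ on $K_F$. It is therefore a local maximizer on $K_G$, and by convexity a global one. This means that $\|\nabla f_\xi(x)\|=\|\nabla g_\xi(x)\|$. Two quadratic forms that agree on $\Xi$ are equal. □

For general convex maps, this information does not determine the objectives outside the Pareto set.

**Example 1** Let $M=\mathbb R^2$ and $r=\|x\|$. Let $\theta$ be a smooth function equal to $x_1/r$ for $r\ge1$. Its Hessian is bounded, so for large $L$ the maps

$$F^\pm=\big((r^2-1)_+^2,\ Lr^2\pm\theta\big)$$

are $C^1$, convex and coercive, and their second components are smooth and strongly convex. For both maps the weak Pareto set is the closed unit disc. Outside the disc $\nabla\theta$ is orthogonal to $x$, so the Gram matrix does not depend on the sign. Hence $F^+$ and $F^-$ have the same traps. However, outside the disc, $F^+-F^-=(0,2x_1/r)$ is nowhere locally constant.

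## 4 Boundary rigidity and determination of the objectives

In this section, we show that strict convexity excludes the behavior of Example 1. We make the following assumption.

$\mathcal A\mathbf 1$: $F,G:M\to\mathbb R^m$ are convex and $C^1$, and $F$ is strictly convex.

We write $P:=P(F)$ and $\Sigma:=\partial(\operatorname{int}P)$. Note that $\Sigma\subset\partial P$.

### 4.1 Rigidity at the boundary of the Pareto set

For a nonempty set $I\subset\{1,\dots,m\}$, put $F_I:=(f_i)_{i\in I}$ and $P_I:=P(F_I)\subset P$. Let $P^{(k)}$ be the union of the closed sets $P_I$ with $|I|\le k$, so that $P^{(0)}=\emptyset$ and $P^{(m)}=P$.

Under additional smoothness and rank conditions, the sets $P_I$ fit together like the faces of a simplex; see Smale (1973) and Hamada et al. (2020). We need only the following weak substitute, which requires no such conditions.

**Proposition 7** *If $F$ is $C^1$ and strictly convex, then $\dim P^{(k)}\le k-1$ for every $k$, and $\partial P\subset P^{(n)}$.*

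*Proof* Let $P_I^\circ$ be the set of points of $P_I$ at which the gradients $\nabla f_i$, $i\in I$, are affinely independent. By (3.1) and Carathéodory's theorem, $P^{(k)}$ is the union of the sets $P_I^\circ$ with $|I|\le k$.

Each $P_I^\circ$ is the intersection of a closed set and an open set, hence a countable union of compact sets. On $P_I^\circ$, the barycentric coordinates of $0$ with respect to the gradients define a continuous map into a simplex of dimension $|I|-1$. This map is injective, because $f_\xi$ has at most one minimizer for $\xi\in\Delta$. It therefore embeds each of the compact sets, and Proposition 2 gives the first assertion.

If $x\in P\setminus P^{(n)}$, then $0$ is interior to a simplex spanned by $n+1$ of the gradients at $x$. This persists near $x$, so $x\in\operatorname{int}P$. □

The next result is the central step. It concerns exactly $n$ objectives whose Gram matrix is known on only one side of their Pareto set. The idea of deriving uniqueness from the Brunn–Minkowski inequality goes back to Minkowski's theorem on convex bodies with equal surface area measures (Schneider, 2014, Section 8.1). Here, averaging $F$ and $G$ cannot increase the Jacobian, while averaging two convex sets of equal volume cannot decrease the volume.

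**Proposition 8** *Assume $\mathcal A\mathbf 1$ with $m=n$. Let $N$ be a normal ball, $O\subset N$ a connected open set, and $p\in N\cap\partial O$. Suppose that*

(a) *$\Gamma_F=\Gamma_G$ on $O$, and $DF$ is invertible at every point of $O$;*

(b) *$N\cap\partial O\subset P(F)$.*

*Then $DF=DG$ at all points of $O$ sufficiently close to $p$.*

*Proof* **Step 1: normalization.** By continuity, $\Gamma_F=\Gamma_G$ on $\overline O$. Hence, for $q\in\overline O$ and $\eta\in\Delta$,

$$q\text{ minimizes }f_\eta\text{ on }M\iff q\text{ minimizes }g_\eta\text{ on }M. \tag{4.1}$$

By (b) and (3.1), there is $\xi\in\Delta$ such that $p$ minimizes $f:=f_\xi$. Put $g:=g_\xi$, and subtract constants so that $F(p)=G(p)=0$. By (4.1) and the strict convexity of $f$, both $f$ and $g$ are nonnegative on $M$ and positive on $\overline O\setminus\{p\}$. Choose $\rho>0$ such that $f\ge\rho$ and $g\ge\rho$ on the compact set $\overline O\cap\partial N$. Define

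$$A_0:=F(M)+\mathbb R^n_{++},\qquad A_1:=G(M)+\mathbb R^n_{++},\qquad C_j:=\{y\in A_j:\langle\xi,y\rangle<\rho\}.$$

These sets are nonempty, open and convex, and $\langle\xi,\cdot\rangle$ is positive on them.

By (a), both $DF$ and $DG$ are invertible on $O$. By (3.1), $O$ contains no weakly Pareto point of either map. In other words,

$$F(O)\subset A_0,\qquad G(O)\subset A_1. \tag{4.2}$$

**Step 2: counting preimages.** For $y_0\in C_0$, $y_1\in C_1$ and $t\in[0,1]$, put

$$H_t:=(1-t)F+tG,\qquad y_t:=(1-t)y_0+ty_1.$$

We claim that $y_t\notin H_t(\partial O)$. If $q\in\partial O\cap\partial N$, then $\langle\xi,H_t(q)\rangle\ge\rho>\langle\xi,y_t\rangle$. If $q\in\partial O\cap N$, then (b) and (4.1) give $\eta\in\Delta$ such that $q$ minimizes both $f_\eta$ and $g_\eta$. In this case $\langle\eta,y_t\rangle>\langle\eta,H_t(q)\rangle$. This proves the claim.

It follows that $\deg(H_t,O,y_t)$ does not depend on $t$. Evaluating at $t=0$ and at $t=1$ shows that it depends on neither $y_1$ nor $y_0$. Let $\nu$ be its absolute value. Since $O$ is connected, $\det DF$ and $\det DG$ each have constant sign on $O$. Proposition 3(i) now gives the following counts.

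- Every point of $C_0$ has exactly $\nu$ preimages in $O$ under $F$.
- Every point of $C_1$ has exactly $\nu$ preimages in $O$ under $G$.
- Almost every point of $\frac12(C_0+C_1)$ has at least $\nu$ preimages in $O$ under $H_{1/2}$.

By (4.2), $F$ maps the points of $O$ near $p$ into $C_0$. Therefore $\nu\ge1$. In particular, $C_0\subset F(O)$ and $C_1\subset G(O)$ are bounded.

**Step 3: Jacobians.** On $O$, put $J:=\sqrt{\det\Gamma_F}=\sqrt{\det\Gamma_G}>0$. By (a), the operator $R:=DF^{-1}DG$ is orthogonal. Since $DH_{1/2}=DF\,(\mathrm{Id}+R)/2$, the Jacobian of $H_{1/2}$ is $\kappa J$, where

$$\kappa:=\Big|\det\frac{\mathrm{Id}+R}{2}\Big|.$$

The operator $R$ is diagonalizable over $\mathbb C$ with eigenvalues of modulus one. Hence $\kappa\le1$, with equality only where $R=\mathrm{Id}$.

**Step 4: volumes.** For $0<h\le\rho$, consider the nonempty bounded convex sets

$$B_j(h):=\{(y,s)\in A_j\times\mathbb R:\langle\xi,y\rangle<s<h\}\subset\mathbb R^{n+1}.$$

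By (4.2), Step 2 and Proposition 3(iii),

$$\nu|B_0(h)|=\int_O(h-f)_+J\,d\mathrm{vol},\qquad\nu|B_1(h)|=\int_O(h-g)_+J\,d\mathrm{vol}.$$

Both quantities are positive and continuous in $h$, and they tend to $0$ as $h\downarrow0$. We can therefore choose $h_0,h_1\in(0,\rho]$ with $|B_0(h_0)|=|B_1(h_1)|=:b$.

Put $B:=\frac12\big(B_0(h_0)+B_1(h_1)\big)$ and $\bar h:=\frac12(h_0+h_1)$. Every $(y,s)\in B$ satisfies $y\in\frac12(C_0+C_1)$ and $\langle\xi,y\rangle<s<\bar h$. Using Proposition 4, then Step 2 with Proposition 3(iii), and then Step 3, we obtain

$$
\begin{aligned}
\nu b\le\nu|B|&\le\nu\int_{\frac12(C_0+C_1)}\big(\bar h-\langle\xi,y\rangle\big)_+\,dy\\
&\le\int_O\Big(\bar h-\frac{f+g}2\Big)_+\kappa J\,d\mathrm{vol}\\
&\le\int_O\Big(\bar h-\frac{f+g}2\Big)_+J\,d\mathrm{vol}\\
&\le\frac12\int_O\big[(h_0-f)_++(h_1-g)_+\big]J\,d\mathrm{vol}=\nu b.
\end{aligned}
$$

Thus equality holds throughout. Since $\kappa$ is continuous, $\kappa=1$ on $O\cap\{f+g<2\bar h\}$. This set contains all points of $O$ near $p$, and $DF=DG$ on it by Step 3. □

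We now return to an arbitrary number of objectives.

**Theorem 1** *Assume $\mathcal A\mathbf 1$. If $F$ and $G$ have the same traps on an open set $W$, then $DF=DG$ on $W\cap\Sigma$.*

*Proof* By Proposition 6 and continuity,

$$\Gamma_F=\Gamma_G\quad\text{on }W\setminus\operatorname{int}P. \tag{4.3}$$

Let $N_0\subset W$ be any normal ball centered at a point of $\Sigma$. Since $DF$ and $DG$ are continuous, it suffices to find one point of $N_0$ where they agree.

The set $N_0\setminus\Sigma$ is the disjoint union of the open sets $N_0\cap\operatorname{int}P$ and $N_0\setminus\overline{\operatorname{int}P}$. The first is nonempty by the definition of $\Sigma$, and the second because $\Sigma\subset\partial P$ and $P$ is closed. So $\Sigma$ disconnects $N_0$. By Propositions 2 and 7, the set

$$Y:=(\Sigma\cap N_0)\setminus P^{(n-1)}$$

is nonempty. It is open in $\Sigma$, and by Proposition 7 it is covered by the finitely many closed sets $P_I$ with $|I|=n$. One of these contains a nonempty relatively open subset of $Y$. Hence there are such an $I$, a point $q\in Y$, and a normal ball $N\subset N_0$ centered at $q$ with

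$$N\cap\Sigma\subset P_I. \tag{4.4}$$

Since $q\in P_I\setminus P^{(n-1)}$, the vectors $\nabla f_i(q)$, $i\in I$, are affinely independent and satisfy a linear relation with strictly positive coefficients. By affine independence, every linear relation among them is a multiple of this one. By compactness, any unit vector of coefficients of a relation at a point near $q$ then has entries all of one strict sign. After shrinking $N$, we therefore have

$$DF_I\text{ is invertible on }N\setminus P_I. \tag{4.5}$$

Choose $x\in N\setminus P$, and let $O$ be the component of $N\setminus P_I$ containing $x$. By (4.4), the connected set $O$ does not meet $\Sigma$. As it contains $x$, it does not meet $\operatorname{int}P$. Thus $\Gamma_F=\Gamma_G$ on $O$ by (4.3). Moreover, $q\notin O$, so $N\cap\partial O$ is a nonempty subset of $P_I$.

In view of (4.5), Proposition 8 applies to $F_I$ and $G_I$. It gives $z\in O$ with $\nabla f_i(z)=\nabla g_i(z)$ for all $i\in I$. These vectors form a basis of $T_zM$. Since $\Gamma_F(z)=\Gamma_G(z)$, every difference $\nabla f_j(z)-\nabla g_j(z)$ is orthogonal to this basis. Hence $DF(z)=DG(z)$. □

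### 4.2 Determination outside the Pareto set

We carry the boundary information outwards with a version of scalar determination for open subsets. Its proof starts from Baillon's observation that, when two functions have equal slopes, their difference is constant along the gradient curves of their sum; see Daniilidis, Miclo and Salas (2024, Section 2.1).

**Proposition 9** *Let $f,g:M\to\mathbb R$ be convex and $C^1$, with $f$ bounded below, and let $V\subset M$ be open. If $\|\nabla f\|=\|\nabla g\|$ on $V$ and $\nabla f=\nabla g$ on $\partial V$, then $\nabla f=\nabla g$ on $V$.*

*Proof* Put $u:=f+g$ and $w:=f-g$. Suppose that the open set $A:=\{x\in V:\nabla w(x)\ne0\}$ is nonempty. We have $\nabla w=0$ on $\partial A$ and $\langle\nabla u,\nabla w\rangle=0$ on $\overline A$. Let $\Phi_t$ be the flow of $-\nabla u$ given by Proposition 1.

Let $x\in A$, and suppose that $\Phi_s(x)\in A$ for $0\le s\le t$. The same then holds for nearby starting points, so $w\circ\Phi_t=w$ near $x$. Since $\Phi_t$ is $1$-Lipschitz,

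$$\|\nabla w(\Phi_t(x))\|\ge\|\nabla w(x)\|>0.$$

Consequently the trajectory of $x$ never reaches $\partial A$. So $\Phi_t$ maps $A$ into $A$ and $\overline A$ into $\overline A$, and it preserves $w$ on $\overline A$.

Fix $o\in A$, and put $S:=\{x\in\overline A:w(x)\le w(o)\}$. From every $z\in S$ there starts a curve in $S$ with initial velocity $-\nabla f(z)$. If $z\in A$, a short geodesic will do, because $\langle\nabla w,\nabla f\rangle=\frac12\|\nabla w\|^2>0$ at $z$. If $z\in\partial A$, then $\nabla u(z)=2\nabla f(z)$, and we take $t\mapsto\Phi_{t/2}(z)$.

For $\delta>0$, let $z_\delta$ minimize $f+\frac\delta2d^2(\cdot,o)$ on the closed set $S$, and put $r_\delta:=d(z_\delta,o)$. Testing minimality along the curve just described gives

$$\|\nabla g(z_\delta)\|=\|\nabla f(z_\delta)\|\le\delta r_\delta.$$

For every $y\in S$ we also have $\inf_Sf+\frac\delta2r_\delta^2\le f(y)+\frac\delta2d^2(y,o)$. Hence $\delta r_\delta^2\to0$ as $\delta\downarrow0$, and so $\delta r_\delta\,d(z_\delta,y)\to0$ for every $y\in M$. By (2.1),

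$$f(z_\delta)\to\inf_Mf,\qquad g(z_\delta)\to\inf_Mg.$$

Since $w(z_\delta)\le w(o)$, we conclude that $g$ is bounded below and that $w(o)\ge\inf_M f-\inf_M g$. We may now exchange $f$ and $g$ to get the opposite inequality. As $o\in A$ was arbitrary, $w$ is constant on $A$. This contradicts the definition of $A$. □

The main theorem uses one more assumption.

$\mathcal A\mathbf 2$: $F$ is bounded below.

**Theorem 2** *Assume $\mathcal A\mathbf 1$ and $\mathcal A\mathbf 2$. Then $F$ and $G$ have the same traps if and only if $P(G)=P$ and $DG=DF$ on $M\setminus\operatorname{int}P$.*

*Proof* Sufficiency follows from Proposition 6. Conversely, suppose that the traps are the same. Taking $\epsilon=0$ gives $P(G)=P$. Let $V:=M\setminus\overline{\operatorname{int}P}$, so that $\partial V\subset\Sigma$. By (4.3), $\|\nabla f_i\|=\|\nabla g_i\|$ on $V$ for every $i$. By Theorem 1, $\nabla f_i=\nabla g_i$ on $\Sigma$. Proposition 9 then gives $DF=DG$ on $V\cup\Sigma=M\setminus\operatorname{int}P$. □

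**Corollary 1** *Assume $\mathcal A\mathbf 1$, $\mathcal A\mathbf 2$ and $m\le n$. Then $F$ and $G$ have the same traps if and only if $G-F$ is constant on $M$.*

*Proof* By Proposition 7, $\dim P\le m-1<n$. Hence $\operatorname{int}P=\emptyset$, and Theorem 2 applies. □

### 4.3 Full characterization on Hadamard manifolds

When each member has an ideal point, the conclusion takes a simpler form.

**Theorem 3** *Let $M$ be a Hadamard manifold of dimension $n\ge2$. Assume $\mathcal A\mathbf 1$, and suppose that every $f_i$ attains its minimum. Then $F$ and $G$ have the same traps if and only if $G-F$ is constant on $M\setminus P$.*

*Proof* A strictly convex function with a minimizer grows at least linearly, so its sublevel sets are compact. For any fixed $o\in M$ we have $P\subset\bigcup_i\{f_i\le f_i(o)\}$. Hence $P$ is compact.

We claim that $M\setminus P(H)$ has no bounded component, for any $C^1$ convex map $H=(h_1,\dots,h_m)$. Suppose that $O$ is such a component. Then $\partial O\subset P(H)$, and by Proposition 5 every point of $O$ has a direction in which all the $h_i$ strictly increase. Choose $x,x'\in O$ with $H(x)\prec H(x')$, and put

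$$S:=\{y\in\overline O:H(y)\succeq H(x')\}.$$

This set is nonempty and compact. All its points are strictly dominated by $x$, so $S\subset O$. A maximizer of $h_1$ on $S$ can therefore be moved within $S$ so as to increase $h_1$. This contradiction proves the claim.

Since $n\ge2$, the complement of a closed ball in $M$ is connected. So $M\setminus P$ has exactly one unbounded component, and by the claim it is connected. Necessity now follows from Theorem 2.

Conversely, suppose that $G-F$ is constant on $M\setminus P$. Then $DG=DF$ on $M\setminus\operatorname{int}P$, and (3.1) gives $\partial P\subset P(G)\subset P$. A component of $M\setminus P(G)$ that met $P$ could not cross $\partial P$, so it would be bounded. By the claim, $P(G)=P$, and Theorem 2 applies. □

The interior of the Pareto set can indeed be invisible, and the bound $m\le n$ in Corollary 1 is sharp.

**Example 2** Let $M$ be any Hadamard manifold with $n\ge2$, let $o\in M$, and let $m\ge n+1$. Choose $v_1,\dots,v_m\in T_oM$ whose convex hull contains $0$ in its interior, and put $f_i:=\frac12d^2(\cdot,\exp_ov_i)$. These functions are smooth, their Hessians are bounded below by the metric, and $\nabla f_i(o)=-v_i$. By (3.1), $o\in\operatorname{int}P$.

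Let $\Psi:M\to\mathbb R^m$ be any smooth map with compact support in $\operatorname{int}P$. For small $t$, the map $F+t\Psi$ is strongly convex. By Theorem 3, it has the same traps as $F$.

Example 1 shows that strict convexity cannot be omitted from Theorems 2 and 3. The next two examples deal with differentiability and with constraints.

**Example 3** Let $M=\mathbb R^2$ and $r=\|x\|$. Let $a_1,a_2,a_3$ be the vertices of a triangle containing the unit disc, and define

$$f_i^\pm(x):=\frac{r^2}2+L(r^2-1)_+\pm\frac{\langle a_i,x\rangle}{\max\{1,r\}}.$$

Let $\chi_i$ be a smooth function equal to $\langle a_i,x\rangle/(r^2+r)$ for $r\ge1$. Both $\chi_i$ and the Hessian of $(r^2-1)\chi_i$ are bounded. For large $L$ we therefore have

$$f_i^\pm(x)=\frac{r^2}2\pm\langle a_i,x\rangle+\big[(r^2-1)(L\mp\chi_i(x))\big]_+,$$

and these functions are strongly convex.

In the open disc the gradients are $x\pm a_i$, and their convex hull contains $0$. So the closed disc consists of weakly Pareto points for both signs. Outside the disc all the functions are smooth and increase radially, and the Gram matrix does not depend on the sign. By Proposition 6, $F^+$ and $F^-$ have the same traps. Yet $f_i^+-f_i^-=2\langle a_i,x\rangle/r$ outside their common Pareto set.

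**Example 4** In $\mathbb R^2$, let $d_a$ and $d_b$ be the distances to $(-1,0)$ and $(1,0)$. Put $F:=(2d_a+d_b,\ d_a+2d_b)$, and let $G$ be obtained by exchanging the two components. Near $(0,1)$ both maps are smooth and strongly convex. Also $\Gamma_F=\Gamma_G$ there, because the two gradients have equal norms. At $(0,1)$ these gradients are $(\pm1,3)/\sqrt2$.

Let $\Omega:=\{x:x_2\ge1,\ |x_1|+x_2\le1+\rho\}$ with $\rho>0$ small. At each point of the base of this triangle, some convex combination of the gradients is a positive multiple of $(0,1)$. So the base consists of weakly Pareto points in $\Omega$ for both maps.

At any other point of $\Omega$, let $K$ be the cone generated by the two gradients. All directions in $-K$ are feasible. Projecting $v$ onto $K$ does not increase $\|v\|$ and does not decrease any component of $DF\,v$. Hence the criterion of Proposition 5 remains valid there for the constrained problem.

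It follows that $S^\omega_{\epsilon q}(F,\Omega)=S^\omega_{\epsilon q}(G,\Omega)$ for every $\epsilon$, and that the weak Pareto set is the base. However, $G-F$ is nowhere locally constant on $\Omega$.

## 5 Application: from stays to changes in group dynamics

In the variational rationality reading of Bento et al. (2022), the traps of $F$ describe where a group stays, and the proximal algorithm describes how it changes. We show that the stays determine the changes for as long as the group remains outside the Pareto set.

Let $M$ be a Hadamard manifold. Fix parameters $\lambda_k>0$, $\sigma_k\in[0,1)$ and unit vectors $\varsigma^k\succ0$. In the unconstrained case, Algorithm 1 of that paper stops when $x^k$ is Pareto critical. For a $C^1$ convex map this means that $x^k\in P(F)$. Otherwise it chooses $x^{k+1}$ and $\epsilon^k\in\mathbb R^m_+$ such that

$$x^{k+1}\in S^\omega_{\epsilon^kq}\big(F_k,\Omega_k(F)\big),\qquad\epsilon^k\preceq\sigma_k\frac{\lambda_k}2d(x^k,x^{k+1})\,\varsigma^k, \tag{5.1}$$

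where $F_k:=F+\frac{\lambda_k}2d^2(x^k,\cdot)\,\varsigma^k$ and $\Omega_k(F):=\{x:F(x)\preceq F(x^k)\}$.

**Corollary 2** *Under the hypotheses of Theorem 3, suppose that $F$ and $G$ have the same traps. Then, for every choice of the parameters, the algorithm has the same nonterminating runs for $F$ and for $G$. Along these runs,*

$$F(x^k)-F(x^{k+1})=G(x^k)-G(x^{k+1})\quad\text{for all }k.$$

*Proof* By Theorem 3 we may assume that $G=F$ on the open set $M\setminus P$. This set contains every nonterminating run for either map. Let $(x^k)$ be such a run for $F$. Then $x^{k+1}\in\Omega_k(G)$.

Suppose that some $y\in\Omega_k(G)$ satisfies

$$G_k(y)+d(y,x^{k+1})\,\epsilon^k\prec G_k(x^{k+1}).$$

The map $G_k$ and the set $\Omega_k(G)$ are convex. So every point of the geodesic from $x^{k+1}$ to $y$, other than $x^{k+1}$, lies in $\Omega_k(G)$ and satisfies the same inequality. The points of this geodesic close to $x^{k+1}$ lie in $M\setminus P$, where $G=F$. This contradicts (5.1).

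Hence $(x^k)$ is a run for $G$. The same argument works with $F$ and $G$ exchanged, and the last assertion holds because $G=F$ along the run. □

In behavioral terms, under these hypotheses, a complete record of where the group stays at each profile of resistances determines every member's advantage from any move between two inefficient positions. If the group has at most as many members as there are decision variables, Corollary 1 extends this to all moves. For larger groups, the trade-offs in the interior of the Pareto set may remain hidden.

## 6 Conclusions

For unconstrained problems with $C^1$ strictly convex objectives that are bounded below, we have shown that the collective traps determine the derivative outside the interior of the Pareto set, within the class of $C^1$ convex maps. No boundary values are needed, because a volume comparison forces the derivatives to agree on the boundary of that interior.

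Our results are uniqueness statements, and we have not proved a stability estimate. It would be interesting to know whether the inequalities in Proposition 8 yield one. We also do not know whether Theorem 3 remains true when $F$ is $C^1$ and $G$ is only convex, since in Example 3 both maps are nonsmooth.
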